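# ON AVERAGE CONVERGENCE OF THE PROJECTION SUBGRADIENT METHOD WITHOUT BOUNDEDNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the normalized subgradient method with generalized projections in a uniformly smooth Banach space with modulus of convexity $\delta_B(\epsilon)\ge D\epsilon^2$. The functional is convex and continuous and attains its minimum on the feasible set, and the stepsizes satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$. Alber proved that the Cesàro averages of the iterates form a minimizing sequence if the subdifferential is a bounded operator and the feasible level sets are bounded. We remove both hypotheses under a stepsize condition which is weaker than square summability and holds for $\alpha_n=(n+1)^{-\gamma}$, $3/7<\gamma\le1$. For nonincreasing stepsizes in an infinite-dimensional Hilbert space the condition reads $\sum_n\alpha_n^3(\sum_{k\le n}\alpha_k^2)^{1/2}<\infty$, and we prove that it is also necessary, so that the critical exponent there is $3/8$. If in this setting the level sets are kept bounded, the exact condition is $\sum\alpha_n^3<\infty$.

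*Mathematics Subject Classification:* 90C25, 90C48, 65K05.

*Key words and phrases:* Subgradient method, generalized projection, Lyapunov functional, Cesàro averages, divergent series rule, unbounded level sets.

## 1. Introduction

This paper concerns the problem

$$f(x)\to\min,\qquad x\in\Omega,\tag{1.1}$$

where $\Omega$ is a nonempty closed convex subset of a real Banach space $B$, $\dim B\ge2$, and $f:B\to\mathbb R$ is convex and continuous. We write $f^*$ for the optimal value, $M$ for the solution set, and $\delta_B$, $\rho_B$ for the moduli of convexity and smoothness. The following conditions are numbered as in [1]:

(i) $B$ is uniformly convex and uniformly smooth;

(ii) $\partial f$ maps bounded sets to bounded sets;

(iii) $M\ne\emptyset$;

(iv) all the sets $\{x\in\Omega: f(x)\le c\}$ are bounded.

Conditions (i) and (iii) are assumed throughout. Conditions (ii) and (iv) are assumed only where they are named.

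The method is

$$x^0\in\Omega,\qquad x^{n+1}=\pi_\Omega[Jx^n-\alpha_ng^n],\qquad g^n=\frac{u^n}{\|u^n\|_*},\quad u^n\in\partial f(x^n),\tag{1.2}$$

where $J$ is the normalized duality mapping, $\pi_\Omega$ is the generalized projection, $g^n=0$ if $u^n=0$, and

$$\alpha_n>0,\qquad \alpha_n\to0,\qquad \sum_{n=0}^\infty\alpha_n=\infty.\tag{1.3}$$

Its Cesàro averages are

$$v^m=\frac1{t_m}\sum_{n=0}^m\alpha_nx^n,\qquad t_m=\sum_{n=0}^m\alpha_n.\tag{1.4}$$

In Hilbert spaces the relation $\liminf f(x^n)=f^*$ needs no boundedness hypothesis. This goes back to Polyak [14]; see [9] for extensions and [6] for rates. Weak convergence of the iterates for square summable stepsizes, and analogues in Banach spaces, were studied in [3, 4]. For the averages under (1.3) alone, Alber [1, Theorem 3.2] proved the following. If (ii), (iv) and

$$\delta_B(\epsilon)\ge D\epsilon^2,\qquad D>0,\tag{1.5}$$

hold, then $f(v^m)\to f^*$, and the weak accumulation points of $\{v^m\}$ lie in $M$. For bounded $\Omega$, condition (1.5) is not needed [1, Theorem 3.5].

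Hypotheses (ii) and (iv) enter through a bound on $\|u^n\|_*$. Both are real restrictions. In infinite dimensions a continuous convex functional can be unbounded on a ball, and without (iv) the iterates can be unbounded when $\sum\alpha_n^2=\infty$. The later results on non-Lipschitz problems known to us do not decide whether $f(v^m)\to f^*$ in these cases. They treat the best iterate [6], or they change the average by giving $x^n$ a weight proportional to $1/\|u^n\|_*$ [10, 13], or their estimates contain a Lipschitz constant on a set containing the iterates [11] or the quantity $\max_{n\le m}\|u^n\|_*$ [16].

Our purpose is to find out when (ii) and (iv) can be dropped, with the method and the averages unchanged. Put

$$s_n=\sum_{k=0}^n\alpha_k^2,\qquad \bar\alpha_n=\sup_{k\ge n}\alpha_k,\qquad \omega(\tau)=\sqrt{\rho_B(\tau)},\qquad Q_\epsilon=\{x\in B:f(x)\le f^*+\epsilon\}.$$

The main result, Theorem 3.4, states that in a space with (1.5) the condition

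$$\sum_{n=0}^\infty\alpha_n^2\,\omega(\bar\alpha_n)\sqrt{s_n}<\infty\tag{1.6}$$

implies $f(v^m)\to f^*$, without (ii) or (iv). The classical choice $\alpha_n=(n+1)^{-1/2}$ satisfies (1.6) in every such space. Some restriction beyond (1.3) is unavoidable: in Section 4 we show that (1.6) is necessary for nonincreasing stepsizes in an infinite-dimensional Hilbert space. In that space, for $\alpha_n=(n+1)^{-\gamma}$ with $0<\gamma\le1$, the results are as follows.

| Hypotheses besides (iii) | Conclusion | Valid for all such problems exactly when |
|---|---|---|
| (ii) and (iv) | $f(v^m)\to f^*$ | $\gamma>0$, by [1] |
| (iv) | $f(v^m)\to f^*$ | $\gamma>1/3$ |
| none, or (ii) | $f(v^m)\to f^*$ | $\gamma>3/8$ |
| none | $\operatorname{dist}(v^m,Q_\epsilon)\to0$ for all $\epsilon>0$ | $\gamma>1/6$ |

The same technique recovers the two theorems of [1] for all stepsizes (1.3), and gives their conclusions for the iterates as well (Theorem 3.6).

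## 2. The Lyapunov Functional and Generalized Projections

The mapping $J:B\to B^*$ is defined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|_*^2$. Following [2], let

$$V(\varphi,y)=\|\varphi\|_*^2-2\langle\varphi,y\rangle+\|y\|^2,\qquad \varphi\in B^*,\ y\in B.$$

Then

$$(\|x\|-\|y\|)^2\le V(Jx,y)\le(\|x\|+\|y\|)^2.\tag{2.1}$$

The generalized projection $\tilde x=\pi_\Omega\varphi$ is the unique minimizer of $V(\varphi,\cdot)$ on $\Omega$. It satisfies [2]

$$\langle\varphi-J\tilde x,\tilde x-y\rangle\ge0,\qquad y\in\Omega.\tag{2.2}$$

In a Hilbert space $J$ is the identity, $V(Jx,y)=\|x-y\|^2$, and $\pi_\Omega$ is the metric projection.

We use three known facts.

a) If one of the sequences $\{x_n\},\{y_n\}$ is bounded and $V(Jx_n,y_n)\to0$, then $\|x_n-y_n\|\to0$ [8].

b) Under (1.5) there is $\mu>0$ such that $V(Jx,y)\ge\mu\|x-y\|^2$ for all $x,y$ [17].

c) The function $\rho_B$ is nondecreasing, $\sqrt{1+\tau^2}-1\le\rho_B(\tau)\le\tau$, and there is an absolute constant $L$ such that $\rho_B(\sigma)/\sigma^2\le L\rho_B(\tau)/\tau^2$ for $0<\tau\le\sigma$ [12, Section 1.e].

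**Lemma 2.1.** *If $\|x\|\le R$ and $\|x-y\|\le\tau R$ with $0<\tau\le1$, then $V(Jx,y)\le(6+4L)R^2\rho_B(\tau)$.*

*Proof.* Put $h=y-x$ and $A_\pm=\|x\pm h\|-\|x\|$. Then

$$V(Jx,y)\le V(Jx,x+h)+V(Jx,x-h)=A_+^2+A_-^2+2\|x\|(A_++A_-).$$

By c), $A_+^2+A_-^2\le2\tau^2R^2\le6R^2\rho_B(\tau)$. For $x\neq0$ the last term is at most $4\|x\|^2\rho_B(\tau R/\|x\|)\le4LR^2\rho_B(\tau)$. ∎

**Lemma 2.2.** *Let $d_n=\|x^{n+1}-x^n\|$. For every $y\in\Omega$,*

$$V(Jx^{n+1},y)\le V(Jx^n,y)-2\alpha_n\big(\langle g^n,x^n-y\rangle-d_n\big).\tag{2.3}$$

*Under (1.5), $d_n\le2\alpha_n/\mu$. If $\{x^n\}$ is bounded, then $d_n\to0$ even without (1.5).*

*Proof.* Expanding $V$ and using (2.2), we get

$$\begin{aligned}V(Jx^n,y)-V(Jx^{n+1},y)-V(Jx^n,x^{n+1})&=2\langle Jx^n-Jx^{n+1},x^{n+1}-y\rangle\\&\ge2\alpha_n\langle g^n,x^{n+1}-y\rangle.\end{aligned}$$

This gives (2.3). With $y=x^n$ it gives $V(Jx^n,x^{n+1})\le2\alpha_nd_n$, and the other assertions follow from b) and a). ∎

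## 3. Convergence Analysis for the Cesàro Averages

Fix $x^*\in M$ and $\epsilon>0$, and write $Q=Q_\epsilon$ and $V_n=V(Jx^n,x^*)$. By continuity of $f$, the closed convex set $Q$ contains a closed ball of some radius $r>0$ about $x^*$. Call an index $n$ *inner* if $x^n\in Q$, and *outer* otherwise.

Instead of the values $f(x^n)$, we estimate the distances from $x^n$ to $Q$. The use of a ball inside a level set is classical [14, 15]. Comparing $x^n$ with a convex combination of $x^*$ and earlier iterates is a device from last-iterate analysis; see [18].

**Lemma 3.1.** *Suppose that $d_n\to0$. Then*

$$V_{n+1}\le V_n-r\alpha_n\quad\text{for all sufficiently large outer }n,\tag{3.1}$$

*and there are infinitely many inner indices. Moreover, let $j$ be inner, let $j+1,\dots,n$ be outer, and let $\lambda\in(0,1]$ satisfy $d_k\le\lambda r$ for all $k\ge j$. Then $y=(1-\lambda)x^j+\lambda x^*$ lies in $\Omega\cap Q$, and*

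$$V(Jx^n,y)\le V(Jx^{j+1},y),\qquad\|x^{j+1}-y\|\le\lambda(r+\|x^j-x^*\|).\tag{3.2}$$

*Proof.* If $k$ is outer, then $\langle u^k,x^k-z\rangle\ge f(x^k)-f(z)>0$ for all $z\in Q$. Hence $\langle g^k,x^k-z\rangle\ge r'$ whenever $Q$ contains the ball of radius $r'$ about $z$.

Taking $z=x^*$ and using (2.3), we obtain (3.1) as soon as $d_n\le r/2$. Since $V_n\ge0$ and $\sum\alpha_n=\infty$, there are infinitely many inner indices.

By convexity, $Q$ contains the ball of radius $\lambda r$ about $y$. Thus $\langle g^k,x^k-y\rangle\ge\lambda r\ge d_k$ for $j<k<n$, and (2.3) gives the first inequality in (3.2). The second is the triangle inequality. ∎

The next estimate is the core of the argument.

**Lemma 3.2.** *Assume (1.5). There is a constant $C$, independent of $n$ and $m$, such that $1+\|x^n\|\le C\sqrt{s_n}$ and*

$$\sum_{n=0}^m\alpha_n\operatorname{dist}(x^n,Q)\le C+C\sum_{n=0}^m\alpha_n^2\,\omega(\bar\alpha_n)(1+\|x^n\|).\tag{3.3}$$

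*Proof.* The constants $C_1,C_2,\dots$ below do not depend on the indices. Put $R_n=(1+V_n)^{1/2}$. By (2.1), the ratio $R_n/(1+\|x^n\|)$ lies between two positive constants. Since $x^n\in\Omega$, we have $\langle g^n,x^n-x^*\rangle\ge0$, so Lemma 2.2 gives

$$R_{n+1}^2\le R_n^2+4\mu^{-1}\alpha_n^2\qquad\text{for all }n.\tag{3.4}$$

As $s_n\ge\alpha_0^2$, the first assertion follows.

Let $n_0$ be a sufficiently large inner index. For $n\ge n_0$ let $j(n)$ be the largest inner index not exceeding $n$, and put $w_n=\omega(\bar\alpha_{j(n)})$. The sequence $\{w_n\}$ is nonincreasing.

Let $n\ge n_0$ be outer and $j=j(n)$. Apply Lemma 3.1 with $\lambda=2\bar\alpha_j/(\mu r)$. It gives a point $y\in Q$ with

$$\|x^{j+1}\|\le C_1R_j,\qquad\|x^{j+1}-y\|\le C_1\bar\alpha_jR_j,\qquad\|x^j-y\|\le C_1\bar\alpha_jR_j.$$

By b), (3.2) and Lemma 2.1,

$$\|x^n-y\|\le C_2\,\omega(\bar\alpha_j)R_j.$$

Since $n_0$ is large, these inequalities imply $\|x^n-x^j\|\le(1+\|x^j\|)/2$, and so $R_j\le C_3R_n$. Therefore

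$$\operatorname{dist}(x^n,Q)\le C_2C_3\,w_nR_n.$$

On the other hand, (3.1) gives $R_n^3-R_{n+1}^3\ge R_n(R_n^2-R_{n+1}^2)\ge r\alpha_nR_n$. Since $w_{n+1}\le w_n$, we conclude that

$$\alpha_n\operatorname{dist}(x^n,Q)\le C_4\,(w_nR_n^3-w_{n+1}R_{n+1}^3).\tag{3.5}$$

Now let $n\ge n_0$ be inner, so that $w_n=\omega(\bar\alpha_n)$. By (3.4) and $R_n\ge1$, we have $R_{n+1}^3\le R_n^3+C_5\alpha_n^2R_n$. Hence

$$\alpha_n\operatorname{dist}(x^n,Q)=0\le C_4\,(w_nR_n^3-w_{n+1}R_{n+1}^3)+C_4C_5\,\alpha_n^2\omega(\bar\alpha_n)R_n.\tag{3.6}$$

Summing (3.5) and (3.6) over $n_0\le n\le m$ proves (3.3). ∎

A point close to $Q$ may still have a very large value of $f$. The following lemma overcomes this: a single iterate in the interior of $Q$ absorbs all the late deviations from $Q$.

**Lemma 3.3.** *If $\sum\alpha_n\operatorname{dist}(x^n,Q)<\infty$ and $f(x^k)<f^*+\epsilon$ for some $k$, then $\limsup f(v^m)\le f^*+\epsilon$.*

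*Proof.* The set $Q$ contains a closed ball of some radius $r'>0$ about $x^k$. Let $z^n$ be the point of $Q$ nearest to $x^n$, and choose $N>k$ with $\sum_{n\ge N}\alpha_n\|x^n-z^n\|\le\alpha_kr'$. For $m\ge N$ the point

$$z=x^k+\alpha_k^{-1}\sum_{n=N}^m\alpha_n(x^n-z^n)$$

lies in $Q$, and

$$t_mv^m=\sum_{n<N,\ n\ne k}\alpha_nx^n+\alpha_kz+\sum_{n=N}^m\alpha_nz^n.$$

By convexity, $f(v^m)-f^*\le\epsilon+t_m^{-1}\sum_{n<N}\alpha_n(f(x^n)-f^*)$. It remains to let $m\to\infty$. ∎

**Theorem 3.4.** *Let $B$ satisfy (i) and (1.5), let $f$ be convex and continuous, and let $M\ne\emptyset$. Let $\{x^n\}$ be generated by (1.2), (1.3).*

1) *If (1.6) holds, then $f(v^m)\to f^*$.*

2) *If (iv) holds and $\sum\alpha_n^2\omega(\bar\alpha_n)<\infty$, then $f(v^m)\to f^*$.*

3) *If $\sum_{n=0}^m\alpha_n^2\omega(\bar\alpha_n)\sqrt{s_n}=o(t_m)$, then $\operatorname{dist}(v^m,Q_\epsilon)\to0$ for every $\epsilon>0$.*

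*In each case every weak accumulation point of $\{v^m\}$ belongs to $M$.*

*Proof.* Under (iv) the sequence $\{x^n\}$ is bounded. Indeed, $V_n$ is bounded along the inner indices, it grows by at most $4\bar\alpha_0^2/\mu$ in one step by (3.4), and it decreases at all large outer indices by (3.1).

Hence in cases 1) and 2) the right-hand side of (3.3) is bounded. Lemma 3.1, applied with $\epsilon/2$, provides $k$ with $f(x^k)<f^*+\epsilon$. So Lemma 3.3 applies for every $\epsilon>0$. Since $v^m\in\Omega$, we obtain $f(v^m)\to f^*$.

In case 3), divide (3.3) by $t_m$ and use the convexity of $\operatorname{dist}(\cdot,Q_\epsilon)$.

In all three cases $\operatorname{dist}(v^m,Q_\epsilon)\to0$. This distance is weakly lower semicontinuous and $\Omega$ is weakly closed. Thus every weak accumulation point lies in $\Omega\cap\bigcap_{\epsilon>0}Q_\epsilon=M$. ∎

**Corollary 3.5.** *In the setting of Theorem 3.4, let $\rho_B(\tau)\le K\tau^p$ with $1\le p\le2$, and let $\alpha_n=(n+1)^{-\gamma}$, $0<\gamma\le1$. Then the stepsize conditions in 1), 2), 3) hold, respectively, for*

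$$\gamma>\frac3{6+p},\qquad\gamma>\frac2{4+p},\qquad\gamma>\frac1{4+p}.$$

This follows from $s_n=O(n^{1-2\gamma})$ for $\gamma<1/2$ and $s_n=O(\log n)$ for $\gamma\ge1/2$. The value $p=1$ is always admissible, which gives the range $\gamma>3/7$. The spaces $l^p$ and $L^p$, $1<p\le2$, satisfy (1.5) and admit their own exponent $p$.

We now return to arbitrary stepsizes (1.3). The next statement contains Theorems 3.2 and 3.5 of [1]. In Euclidean spaces results of this kind are classical [15]; see also [9].

**Theorem 3.6.** *Let $\{x^n\}$ be generated by (1.2), (1.3). Suppose that $\Omega$ is bounded, or that (1.5) and (iv) hold. Then all weak accumulation points of $\{x^n\}$ and of $\{v^m\}$ belong to $M$, and if $M=\{x^*\}$, both sequences converge weakly to $x^*$. If (ii) also holds, then $f(x^n)\to f^*$ and $f(v^m)\to f^*$.*

*Proof.* The sequence $\{x^n\}$ is bounded; in the second case this was shown in the proof of Theorem 3.4. So $d_n\to0$. For a large outer $n$, apply Lemma 3.1 with the last inner index $j<n$ and $\lambda=r^{-1}\sup_{k\ge j}d_k$. As $n\to\infty$, we have $j\to\infty$ and $\lambda\to0$. By (3.2), Lemma 2.1 and a), $\operatorname{dist}(x^n,Q_\epsilon)\to0$. By convexity, $\operatorname{dist}(v^m,Q_\epsilon)\to0$ as well.

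The assertion on accumulation points follows as before, and weak convergence follows from reflexivity. Under (ii), $f$ is Lipschitz on bounded sets, so both sequences of values have upper limit at most $f^*+\epsilon$ for every $\epsilon>0$. ∎

## 4. Necessity of the Stepsize Conditions in Hilbert Spaces

In this section $H$ is an infinite-dimensional Hilbert space with inner product $(\cdot,\cdot)$ and an orthonormal sequence $e_0,e_1,\dots$. The stepsizes are nonincreasing and satisfy (1.3). Since $\rho_H(\tau)=\sqrt{1+\tau^2}-1$, condition (1.6) says that the sums

$$T_m=\sum_{n=0}^m\alpha_n^3\sqrt{s_n}$$

are bounded.

**Theorem 4.1.** *Let $\Omega=H$ and $x^0=0$. In each of the following cases there is a continuous convex $f$ with $M\ne\emptyset$ and with the stated properties.*

1) *If $T_m\to\infty$: (ii) holds and $\limsup f(v^m)=\infty$.*

2) *If $\sum\alpha_n^3=\infty$: (iv) holds and $\limsup f(v^m)=\infty$.*

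3) *If $\limsup T_m/t_m>0$: $\limsup\operatorname{dist}(v^m,Q_\epsilon)>0$ for every $\epsilon>0$.*

4) *If $\sum\alpha_n^2=\infty$: (ii) holds and $\limsup f(x^n)=\infty$.*

*Moreover, $f$ is affine near every iterate, so no choice of subgradients is involved, and no iterate belongs to $M$.*

Each of the four hypotheses implies $\sum\alpha_n^2=\infty$, which we assume from now on. We first prescribe the trajectory and then fit a convex functional to it, in the spirit of [5]. The trajectory consists of finite chains in mutually orthogonal subspaces. Each chain reaches a hyperplane and makes many small loops beyond it, until the average crosses it too. In a loop, each step opens a new coordinate and slightly reduces the preceding ones. This mechanism is adapted from the last-iterate lower bound in [7].

Fix an index $p$ and a number $c_0\ge1$. A *chain* is a finite sequence $y^p=0,y^{p+1},\dots,y^q$ with $\|y^{n+1}-y^n\|=\alpha_n$, built in three phases. Step $n$ is called *plain* if $y^{n+1}=y^n+\alpha_ne_n$.

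*Phase 1.* Take plain steps up to the first index $p'$ with $\|y^{p'}\|\ge c_0$. Write $y^{p'}=c\phi$ with $\|\phi\|=1$, so that $c_0\le c\le c_0+\alpha_0$. Put $W(y)=(\phi,y)-c$.

*Phase 2.* Take finitely many plain steps and loops. In this phase

$$y^n=(c+h_n)\phi+z^n,\qquad z^n\in\operatorname{span}\{e_l:p'\le l<n\},$$

and $h_n=0$ except strictly inside a loop. A *loop* with parameters $N\in\{1,2,\dots\}$ and $a>0$, starting at $k$, has $2N$ steps. Put

$$R=\|z^k\|,\qquad\psi=z^k/R,\qquad\beta=\frac1{1024N},\qquad\nu=\frac a{64\sqrt N},$$

and for $0\le i\le2N$ let

$$h_{k+i}=\tfrac\nu4\min(i,2N-i),\qquad z^{k+i}=(R-i\nu)\psi+w^i,$$

where

$$w^0=0,\qquad w^{i+1}=(1-\beta)w^i+\xi_ie_{k+i},\qquad\xi_i=\big(\alpha_{k+i}^2-\beta^2\|w^i\|^2-\tfrac{17}{16}\nu^2\big)^{1/2}.$$

Thus

$$y^{k+i+1}-y^{k+i}=\xi_ie_{k+i}-\beta w^i-\nu\psi\pm\tfrac\nu4\phi.\tag{4.1}$$

The four terms are orthogonal, so the step has length $\alpha_{k+i}$. We require that there be nondecreasing *thresholds* $r_n$ with the following properties.

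(A) If step $n$ of Phase 2 is plain, then $\|z^n\|\le r_n$.

(B) If a loop starts at $k$, then step $k-1$ is a plain step of Phase 2, $\|z^k\|\ge r_k\ge2^{11}c\sqrt N$, and $a\le\alpha_n\le16a\le1$ for $k-1\le n<k+2N$.

*Phase 3.* While $\|y^n\|>\alpha_n$, put $y^{n+1}=(1-\alpha_n/\|y^n\|)y^n$. By (1.3), this ends at an index $q$ with $0<\|y^q\|\le\alpha_q$.

**Lemma 4.2.** *Every loop is well defined, and*

$$2i\nu^2\le\beta\|w^i\|^2\le a^2/2<\xi_i^2\qquad(0\le i<2N),\tag{4.2}$$

$$\nu R\ge32ac,\qquad R^2\le r_k^2+\nu r_k/2,\qquad 2N\nu\le r_k/2,\tag{4.3}$$

$$\|z^{k+i}\|+h_{k+i}\le r_k\quad(1\le i\le2N),\qquad r_k-2N\nu\le\|z^{k+2N}\|<r_k.\tag{4.4}$$

*Proof.* Suppose that $\xi_0,\dots,\xi_{i-1}$ are defined. They do not exceed $16a$, so $\|w^i\|^2\le256ia^2$ and $\beta\|w^i\|^2\le a^2/2$. Hence $\xi_i^2\ge a^2-\beta a^2/2-17\nu^2/16\ge3a^2/4$. It follows that $\|w^i\|^2\ge\frac34ia^2(1-\beta)^{4N}\ge ia^2/2$, which completes (4.2).

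By (B), $\nu r_k\ge32ac\ge512a^2$ and $2N\nu=a\sqrt N/32\le r_k/2$. By (A) and (B), $R^2\le r_k^2+256a^2$. This proves (4.3) and shows that $R\le r_k+\nu/4$.

Finally, $\|w^i\|^2\le256ia^2\le i\nu R/2\le i\nu(R-i\nu)$. Therefore

$$R-i\nu\le\|z^{k+i}\|\le R-i\nu/2\le r_k+\nu/4-i\nu/2.$$

Together with $h_{k+i}\le i\nu/4$, this gives (4.4). ∎

**Lemma 4.3.** *Given a chain and numbers $\Lambda,\eta>0$, let $E=\operatorname{span}\{e_n:p\le n<q\}$ and $U=\{y\in E:\|y\|\le c\}$. There is a function $F:E\to[0,\infty)$, the maximum of finitely many affine functions, such that*

$$F\ge\Lambda W,\qquad F(y^q)=0,\qquad F\le\eta\ \text{ on }U.$$

*For $p\le n<q$, $F(y^n)>0$, and $F$ is affine near $y^n$ with gradient a positive multiple of $y^n-y^{n+1}$.*

*Proof.* Call an index *high* if it lies strictly inside a loop, and *low* otherwise. At low indices $W(y^n)\le0$. Define a total order $\prec$ on $\{p,\dots,q\}$ by three rules:

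- every low index is below every high index;
- of two low indices, or two high indices of the same loop, the later one is below the earlier;
- the high indices of an earlier loop are below those of a later loop.

The least element is $q$. Put $\Delta^n=y^{n+1}-y^n$. We claim that

$$(\Delta^n,y^l-y^n)>0\ \text{ if }l\prec n,\qquad(\Delta^n,y-y^n)>0\ \text{ if $n$ is high and }y\in U.\tag{4.5}$$

If step $n$ is plain, then $n$ is low, $(e_n,y^n)=0$, and $(e_n,y^l)>0$ for all $l>n$, because later steps multiply this coordinate by positive factors. So (4.5) holds. For steps of Phase 3 it is obvious.

Now let $n=k+i$, $0\le i<2N$, be a step of a loop, and put $\ell(y)=(\Delta^n,y-y^k)$. From (4.1) and Lemma 4.2 we obtain five facts.

1. At the current point,
$$\ell(y^n)=-\beta\|w^i\|^2+i\nu^2\pm\tfrac\nu4h_n\le-\tfrac{15}{16}i\nu^2.$$

2. For $i<l\le2N$,
$$\ell(y^{k+l})=(1-\beta)^{l-i-1}\big(\xi_i^2-\beta(1-\beta)\|w^i\|^2\big)+l\nu^2\pm\tfrac\nu4h_{k+l}>0.$$

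3. For $y\in U$, $\ell(y)\ge-16ac+\nu R-\nu c/4>0$. This covers the points of Phase 1.

4. Let $l>k+2N$ be low. The projection of $y^l$ onto $\operatorname{span}\{e_p,\dots,e_{k+2N-1}\}$ equals $\theta_1c\phi+\theta_2z^{k+2N}$ with $0<\theta_2\le\theta_1\le1$. It is a convex combination of $y^{k+2N}$, $c\phi$ and $0$. Since $\Delta^n$ lies in this span, facts 2 and 3 give $\ell(y^l)>0$.

5. For $p'\le l\le k$,
$$\ell(y^l)\ge\nu\big(R-(\psi,z^l)-h_l\big)\ge0.$$
The last inequality is clear for $l=k$. It follows from (A) if step $l$ is plain, and from (4.4) if $l$ is high. In the remaining case an earlier loop, with data $R',\nu'$, starts at $l$. Then $z^k$ is the sum of $\theta z^l$ and a vector orthogonal to $z^l$, where $0<\theta\le1-\nu'/R'$. By (4.3), $(z^k,z^l)\le R'^2-\nu'R'\le r_l^2\le R^2$, as required.

If $i=0$, then $n$ is low and $\ell(y^n)=0$, so facts 2 and 4 give (4.5). If $i\ge1$, then $\ell(y^n)<0$, while $\ell\ge0$ on $U$ and at every $y^l$ with $l\prec n$. The claim is proved.

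By (4.5) and compactness of $U$, for each $n<q$ there is $\sigma_n>0$ such that

$$A_n(y)=\sigma_n-(\Delta^n,y-y^n)$$

is negative at all $y^l$ with $l\prec n$, and also on $U$ if $n$ is high. We choose $\lambda_n>0$, $n<q$, in increasing $\prec$-order so that

$$\lambda_n\sigma_n>\Lambda W(y^n),\qquad\lambda_n\sigma_n>\lambda_lA_l(y^n)\quad(l\prec n,\ l\ne q).$$

After the low indices have been treated, and before the high ones, we multiply the chosen $\lambda_n$ by a common small factor so that $\lambda_nA_n\le\eta$ on $U$. This preserves the inequalities, since $W(y^n)\le0$ for low $n$. Put

$$F=\max\{0,\ \Lambda W,\ \lambda_pA_p,\dots,\lambda_{q-1}A_{q-1}\}.$$

At $y^n$, $n<q$, the function $\lambda_nA_n$ is strictly larger than all the others. At $y^q$ none of the functions is positive, and on $U$ none exceeds $\eta$. ∎

**Lemma 4.4.** *Consider chains numbered $j=1,2,\dots$ with $p_1=0$, $p_{j+1}=q_j$ and $\alpha_{q_j}\le2^{-j}$, and let $\Lambda_j>0$ be arbitrary. There is a continuous convex $f:H\to\mathbb R$ with $\min f=0$ and $f\ge\Lambda_jW_j$ for all $j$, for which (1.2) with $\Omega=H$, $x^0=0$ generates*

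$$x^n=\sum_{l<j}y_l^{q_l}+y_j^n,\qquad p_j\le n<q_j.\tag{4.6}$$

*The functional $f$ is positive and affine near each $x^n$. If $c_j\to\infty$, then (ii) holds. If the chains are uniformly bounded, then $f$ can be chosen to satisfy (iv).*

*Proof.* Apply Lemma 4.3 to the chains successively. Take $\eta_j\le1$ smaller than half of each of the numbers $F_l(y_l^n)$, $l<j$, $p_l\le n<q_l$. Let $P_j$ be the orthogonal projection onto $E_j$, and put

$$f(x)=\sup_jF_j(P_jx).$$

For each $x$ we have $P_jx\to0$, so on the ball of radius $1/2$ about $x$ all but finitely many terms are at most $1$. Hence the convex functional $f\ge0$ is locally bounded, and therefore continuous. It vanishes at $x^*=\sum_jy_j^{q_j}$, where the series converges because $\|y_j^{q_j}\|\le2^{-j}$.

At the point (4.6) the $j$-th term is positive and the finitely many earlier terms vanish. On the unit ball about this point, all later terms are less than $F_j(y_j^n)/2$. So $f=F_j\circ P_j$ near $x^n$, and (1.2) leads from $x^n$ to $x^{n+1}$.

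If $c_j\to\infty$, then on any bounded set all but finitely many terms are at most $1$. Thus $f$ is bounded on bounded sets, which implies (ii). If the chains are uniformly bounded, take $K>\|x^*\|+\sup_n\|x^n\|$ and replace $f(x)$ by $\max\{f(x),\|x\|-K\}$. ∎

*Proof of Theorem 4.1.* Let $m$ belong to Phase 2 of one of the chains in (4.6). We have $(\phi,x^n)\ge0$ for $n<p'$, and $W(x^n)=h_n$ for $p'\le n\le m$. Therefore

$$t_mW(v^m)\ge G_m-c\,t_{p'},\qquad G_m=\sum_{n=p'}^m\alpha_nh_n.\tag{4.7}$$

Each completed loop adds at least $a\nu N^2/4=a^2N^{3/2}/256$ to $G_m$.

We describe two infinite schedules for Phase 2. Either can be cut off at an arbitrarily late index outside a loop, so the requirement $\alpha_{q_j}\le2^{-j}$ can always be met. The chains do not depend on the numbers $\Lambda_j$, which are chosen last. By the *cost* of a group of steps we mean the sum of their $\alpha_n^2$.

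*Cases 1) and 3).* Consider the blocks $I_i=\{n:4^i\le s_n<4^{i+1}\}$, which are nonempty for large $i$. Put $m_i=\max I_i$ and $a_i=\alpha_{m_i}$. Choose $i_0$ so that $I_{i_0-1}$ is nonempty and lies beyond $p'$, $a_{i_0-1}\le1/16$, and $2^{i_0}\ge2^{11}c$. For $i\ge i_0$ the cost of $I_i$ is at least $3\cdot4^i-1$, and $a_i\le\alpha_n\le a_{i-1}$ on $I_i$. Call $i$ *regular* if $a_{i-1}\le16a_i$.

By (4.4), loops decrease $\|z^n\|$, so $\|z^n\|^2\le s_{n-1}$ throughout Phase 2. Before $I_{i_0}$ we take plain steps with threshold $2^{i_0}$. In an irregular block $I_i$ we take plain steps with threshold $2^{i+1}$.

In a regular block we begin with the threshold and parameters

$$r=\sqrt2\cdot2^i,\qquad a=a_i,\qquad N=\big\lfloor r^2/(2^{22}c^2)\big\rfloor.$$

Then $2^{11}c\sqrt N\le r\le2^{12}c\sqrt N$ and $\nu r\le64ac$. At the first index of the block, $\|z^n\|<r$. We take plain steps until $\|z^n\|\ge r$, which leaves a cost of at least $4^i-2$ in the block. Next we repeat *cycles*, each consisting of a loop followed by plain steps until $\|z^n\|\ge r$ again. By (4.4), the steps of a cycle lying in the block cost at most

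$$512Na^2+(r^2+256a^2)-(r-2N\nu)^2\le304Nac\le4^i/8.$$

We start a new cycle as long as the remaining cost exceeds $304Nac$; it then ends inside the block. This produces at least $4^i/(608Nac)$ cycles. We finish the block by plain steps with threshold $2^{i+1}$.

Conditions (A) and (B) hold for this schedule. A regular block adds at least $\kappa c^{-2}b_i$ to $G_m$, where $b_i=8^ia_i$ and $\kappa>0$ is an absolute constant. For irregular $i$ we have $b_i<b_{i-1}/2$, and hence

$$\sum_{l=i_0}^ib_l\le b_{i_0-1}+2\sum_{\substack{i_0\le l\le i\\ l\text{ regular}}}b_l.$$

Also $\sum_{n\in I_{l+1}}\alpha_n^3\sqrt{s_n}\le a_l\,4^{l+2}\,2^{l+2}=64b_l$. With (4.7), these estimates give

$$t_{m_i}W(v^{m_i})\ge\frac{\kappa}{128c^2}\,T_m-C,\qquad m\in I_{i+1},\ i\ge i_0,\tag{4.8}$$

where $C$ does not depend on $i$ or $m$.

In case 1), take $c_0=j$ in the $j$-th chain. By (4.8), its Phase 2 can be continued past an index $m$ with $W_j(v^m)>0$. Choose $\Lambda_j$ so that $\Lambda_jW_j(v^m)\ge j$, and apply Lemma 4.4.

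In case 3), take $c_0=1$ in every chain, so that $c\le1+\alpha_0$. There is $\theta>0$ such that $T_m\ge\theta t_m$ for infinitely many $m$. Since $t_m\ge t_{m_i}$ in (4.8), each Phase 2 can be continued past an index $m_i$ with

$$W_j(v^{m_i})\ge\theta':=\frac{\kappa\theta}{256(1+\alpha_0)^2}.$$

Apply Lemma 4.4 with $\Lambda_j=j$. Then $W_j\le\epsilon/j$ on $Q_\epsilon$, so $\operatorname{dist}(v^{m_i},Q_\epsilon)\ge\theta'-\epsilon/j$.

*Cases 2) and 4).* Here all loops have $N=1$. Call an index $n\ge1$ *admissible* if $\alpha_{n-1}\le16\alpha_{n+1}\le1$. All but finitely many inadmissible $n$ satisfy $\alpha_{n-1}^2\le2(\alpha_{n-1}^2-\alpha_{n+1}^2)$. Hence the sum $\Gamma$ of $\alpha_{n-1}^2$ over the inadmissible $n$ is finite.

Start with the threshold $r=2^{11}c$. At an index $n$ not strictly inside a loop, proceed as follows:

- if $\|z^n\|<r$, take a plain step;
- if $\|z^n\|\ge r$ and $n$ is admissible, make a loop with $a=\alpha_{n+1}$;
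- otherwise raise $r$ to $\|z^n\|$ and take a plain step.

By (4.4), the last two cases occur only after a plain step. Thus (A) and (B) hold, and each raise increases $r^2$ by at most $\alpha_{n-1}^2$. Consequently

$$r\le\bar r:=(2^{22}c^2+\Gamma)^{1/2},\qquad\|y^n\|\le c+\bar r+\alpha_0.$$

Since $\sum\alpha_n^2=\infty$, the schedule contains infinitely many loops.

In case 4), take $c_0=j$ and include in the $j$-th chain a loop, starting at $k$, say. Then $W_j(x^{k+1})>0$. Choose $\Lambda_j$ so that $\Lambda_jW_j(x^{k+1})\ge j$, and apply Lemma 4.4.

In case 2), take $c_0=1$, so that the chains are uniformly bounded. Let consecutive loops start at $k<k'$, and let $a,\nu$ belong to the first. By (4.4) and the monotonicity of the stepsizes,

$$\sum_{n=k}^{k'-1}\alpha_n^2\le512a^2+(r_{k'}^2+256a^2)-(r_k-2\nu)^2\le(48+\bar r)a+r_{k'}^2-r_k^2.$$

Since $\alpha_n\le16a\le1$ for these $n$,

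$$\sum_{n=k}^{k'-1}\alpha_n^3\le16(48+\bar r)a^2+r_{k'}^2-r_k^2.$$

The thresholds are bounded and $\sum\alpha_n^3=\infty$, so the sum of $a^2$ over the loops diverges. Thus $G_m\to\infty$. By (4.7), each Phase 2 can be continued past an index $m$ with $W_j(v^m)>0$, and we conclude as in case 1). ∎

Theorems 3.4 and 4.1 together give the exact conditions.

**Corollary 4.5.** *Let $H$ be an infinite-dimensional Hilbert space, and let $\{\alpha_n\}$ be nonincreasing and satisfy (1.3). Consider all solvable problems (1.1) in $H$ and all sequences (1.2).*

1) *The relation $f(v^m)\to f^*$ always holds if and only if $\sum\alpha_n^3\sqrt{s_n}<\infty$. The same condition is exact for the class of problems satisfying (ii).*

2) *It always holds for problems satisfying (iv) if and only if $\sum\alpha_n^3<\infty$.*

3) *The relations $\operatorname{dist}(v^m,Q_\epsilon)\to0$, $\epsilon>0$, always hold if and only if $T_m=o(t_m)$.*

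We close with two remarks.

**Remark 4.6.** Averaging is essential in Theorem 3.4. For $\alpha_n=(n+1)^{-\gamma}$ with $3/8<\gamma\le1/2$, case 4) of Theorem 4.1 gives a problem satisfying (ii) for which $\{f(x^n)\}$ is unbounded, although $f(v^m)\to f^*$.

**Remark 4.7.** Without (iv), Theorem 3.4 does not assert that $\{v^m\}$ is bounded or weakly convergent. Necessity of its conditions has been proved only for nonincreasing stepsizes in infinite-dimensional Hilbert spaces. We do not know whether the exponents in Corollary 3.5 are exact in $L^p$, $1<p<2$, or what the exact conditions without (iv) are in a fixed finite dimension.
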